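# Beating the Rank with Matrix Constants in Programs on Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strassen's algorithm can be applied recursively because it stays correct when its entries are blocks. Rudich and Rousseau model such algorithms as programs with integer constants. Their lower bound for $3\times3$ matrices rests on the fact that such a program needs as many multiplications as the rank of its problem. However, a block can also be scaled by a constant *matrix*. We ask whether the rank is still a lower bound when this step is allowed.

We prove that it is not. With matrix constants and large enough blocks, every $n\times n\times n$ bilinear map takes $O(n^{1.904})$ block multiplications over $\mathbb Z$, and $O(n^{25/16+\varepsilon})$ over any fixed field, although the rank can be at least $n^2/3$. The gap also occurs in matrix multiplication over $\mathbb Z$: as $N\to\infty$, a $4\times4$ by $4\times N$ product takes $(8+o(1))N$ block multiplications, while its rank is at least $90N/11$. Strassen's algorithm, on the other hand, remains optimal. No bilinear program multiplies two $2m\times2m$ matrices with six products of $m\times m$ matrices, for any $m$, over any field.

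## 1 Introduction

Strassen multiplied two $2\times2$ grids of blocks with 7 block multiplications, and obtained an $O(n^{\log_2 7})$ algorithm by recursion [1]. With scalar constants, 7 is optimal [2,3]. For $3\times3$ grids, Laderman's algorithm uses 23 multiplications [4].

Lower bounds are usually proven for the *rank*, the fewest products in a bilinear algorithm. In 2026, the lower bound on the rank of $3\times3$ matrix multiplication over $\mathbb F_2$ rose to 20 [5], to 21 [6,7], to 22 [8], and finally to 23 [9]. Rudich and Rousseau [8] turn such a bound into a statement about recursive algorithms. They define programs as lists of steps, and formalize the reduction of Hopcroft and Kerr [2] from a program that works on blocks to a decomposition that is no longer. Their step `scale` multiplies a block by an integer.

Recursion does not need the constant to be a scalar. Multiplying a block by $G\otimes I$, where $G$ is a fixed integer matrix, takes a constant number of operations per entry, just as an addition does. This raises a question: *if `scale` may take an integer matrix, does a program on blocks still cost as much as a decomposition?*

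The closest earlier work is by Rosowski [10], whose recursive algorithms transpose blocks. For several sizes they used fewer multiplications than the best decompositions then known, but they were not shown to beat the rank. We know of no earlier proof that matrix constants can take a recursive program below the rank.

We make four contributions:
(1) we reduce every $n\times n\times n$ bilinear map, on blocks, to two matrix multiplications of format $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil\times n$, so the rank overestimates the worst-case cost by a polynomial factor;
(2) we show that for fixed $a$, every $a\times b\times c$ integer tensor costs at most $(1+o(1))(b+c)$ block multiplications;
(3) we prove that integer matrices beat integer scalars for $p\times p$ by $p\times N$ matrix multiplication, when $p\ge4$ and $N$ is large;
and (4) we prove that bilinear programs with matrix constants still need 7 multiplications for $2\times2$, and at least 14 for $3\times3$.

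## 2 Background

### 2.1 Decompositions

Let $K$ be $\mathbb Z$ or a field. A tensor $T$ over $K$ of format $a\times b\times c$ describes the problem of computing
$$C_z=\sum_{x,y}T_{xyz}\,A_xB_y\qquad(z=1,\dots,c)$$
from $A_1,\dots,A_a$ and $B_1,\dots,B_b$. A decomposition with $r$ columns consists of matrices $U,V,W$ over $K$ with
$$T_{xyz}=\sum_{\ell=1}^r U_{x\ell}V_{y\ell}W_{z\ell}\quad\text{for all }x,y,z. \tag{1}$$
The rank $R_K(T)$ is the least such $r$. We write $\langle p,q,s\rangle$ for the product of a $p\times q$ matrix and a $q\times s$ matrix. Reducing modulo 2 gives $R_{\mathbb Z}(T)\ge R_{\mathbb F_2}(T)$.

Some tensor of format $a\times b\times c$ has rank at least
$$\frac{abc}{a+b+c}, \tag{2}$$
because a decomposition has only $r(a+b+c)$ entries. This follows by counting over a finite field, by comparing dimensions over an infinite field, and by reduction modulo 2 over $\mathbb Z$.

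### 2.2 Programs

A program may read an input block, add or subtract two values, scale a value by a constant, and multiply two values. Its cost is the number of steps of the last kind. It is correct if its outputs equal the $C_z$ as polynomials in the entries of the blocks.

With scalar constants, a program that is correct on blocks of some size $m\ge3$ costs at least $R_K(T)$ [2,8]. To see this, let $E_{ij}$ be the matrix units, and run the program on $A_x=\alpha_xE_{12}$ and $B_y=\beta_yE_{23}$. Every value has the form $u(\alpha)E_{12}+v(\beta)E_{23}+wE_{13}$, with $u$ and $v$ linear. Every multiplication returns one product $u(\alpha)v'(\beta)$ times $E_{13}$, and $w$ is always a combination of these products. The $(1,3)$ entries of the outputs therefore give a decomposition.

### 2.3 Matrix Constants

We now fix a block size $m$, and let `scale` multiply a block on the left or right by a fixed $m\times m$ matrix over $K$. The maps $X\mapsto E_{ij}XE_{kl}$ span all linear maps on blocks, so every $K$-linear map is now free.

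Such a program is *bilinear* if it has the form
$$(C_1,\dots,C_c)=\sum_{\ell=1}^r W_\ell\big(U_\ell(A)\cdot V_\ell(B)\big). \tag{3}$$
Here $U_\ell$ and $V_\ell$ are $K$-linear maps from the inputs to a single block, and $W_\ell$ is a $K$-linear map from a single block to the outputs. The *block rank* $\mathrm{BR}_K(T)$ is the least $r$ in (3), over all $m$. Equivalently, it is the least $r$ such that, for some $m$, the tensor $T\otimes\langle m,m,m\rangle$ is a restriction of the direct sum of $r$ copies of $\langle m,m,m\rangle$. We use three facts about it.

**(a)** Taking $m=1$ gives $\mathrm{BR}_K(T)\le R_K(T)$. An integer program can be read in any field $F$, so $\mathrm{BR}_F(T)\le\mathrm{BR}_{\mathbb Z}(T)$.

**(b)** These programs recurse. Identity (3) holds coefficient by coefficient, with entries of $A$ always to the left of entries of $B$. It therefore remains true when those entries are themselves matrices. In particular, a bilinear program for $\langle k,k,k\rangle$ with $r$ products multiplies matrices of size $k^tm$ with $r^tm^3$ scalar multiplications.

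**(c)** Rectangular blocks suffice. Suppose (3) holds when every $A_x$ and $U_\ell(A)$ has shape $m_1\times m_2$, and every $B_y$ and $V_\ell(B)$ has shape $m_2\times m_3$. Put $m=m_1m_2m_3$. Replace the entries of $A$ by matrices of shape $\frac m{m_1}\times\frac m{m_2}$, and those of $B$ by matrices of shape $\frac m{m_2}\times\frac m{m_3}$. This gives a program on $m\times m$ blocks with the same $r$.

**Important Detail:** A program with $m\times m$ constants runs on blocks whose size is a multiple of $m$, rather than on blocks of every size. This is all that recursion requires.

## 3 What Is Claimed and How to Check It

**Theorem 1.** *Let $K$ be $\mathbb Z$ or a field, and let $T$ have format $a\times b\times c$ with $a\le ef$. Then*
$$\mathrm{BR}_K(T)\le R_K(\langle f,e,b\rangle)+R_K(\langle e,f,c\rangle),$$
*using blocks of size $2^e$. In particular, every $n\times n\times n$ tensor has block rank $O(n^{1.904})$ over $\mathbb Z$, and $O(n^{25/16+\varepsilon})$ over any fixed field, for every $\varepsilon>0$.*

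By (2), the rank of an $n\times n\times n$ tensor can be at least $n^2/3$. So no reduction from programs with matrix constants to decompositions can hold for all tensors, even up to a constant factor.

**Theorem 2.** *For every $a\ge1$ and $\varepsilon>0$ there is a constant $\gamma$ such that, for all $b$ and $c$, every integer tensor $T$ of format $a\times b\times c$ satisfies*
$$\mathrm{BR}_{\mathbb Z}(T)\le(1+\varepsilon)(b+c)+\gamma .$$

For format $a\times n\times n$ with $a$ fixed, the rank can be about $an/2$ or more. The block rank is at most about $2n$, whatever the value of $a$.

**Theorem 3.** *Fix $p\ge4$. As $N\to\infty$,*
$$\mathrm{BR}_{\mathbb Z}(\langle p,p,N\rangle)\le(2+o(1))\,pN,\qquad\text{while}\qquad R_{\mathbb Z}(\langle p,p,N\rangle)\ge\tfrac{24}{11}(1-2^{-p})\,pN\ge\tfrac{45}{22}\,pN .$$

So for these matrix products, with $N$ large, some program with integer matrix constants beats every program on blocks with integer scalar constants.

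**Theorem 4.** *Over $\mathbb Z$ and over every field, $\mathrm{BR}(\langle2,2,2\rangle)=7$ and $\mathrm{BR}(\langle3,3,3\rangle)\ge14$.*

Theorem 4 concerns bilinear programs. It does not cover programs that mix entries of $A$ and $B$ within one factor.

Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 proves Theorem 4. The proofs can be checked by hand, and have not been formalized. They import two results. The first is Strassen's algorithm. The second is used only for the exponent $25/16$: over every field, and for every $\varepsilon>0$,
$$R(\langle e,e,e^2\rangle)=O(e^{25/8+\varepsilon}). \tag{4}$$
This is the case $(2,1,1)$ of Theorem 1.2 of Amanov, van den Berg and Zuiddam [11], which builds on work of OpenAI [12] and Uznański [13].

## 4 General Tensors

### 4.1 The Constants

Let $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. For $1\le k\le e$, define the integer $2^e\times2^e$ matrices
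$$X_k=Z^{\otimes(k-1)}\otimes J\otimes I_2^{\otimes(e-k)},\qquad D_k=X_k^{\mathsf T}.$$
We have $Z^2=I_2$ and $JJ^{\mathsf T}+J^{\mathsf T}J=I_2$, and $Z$ anticommutes with both $J$ and $J^{\mathsf T}$. It follows that
$$X_kD_i+D_iX_k=\delta_{ik}I\qquad(1\le i,k\le e). \tag{5}$$

### 4.2 Proof of Theorem 1

Pad $T$ with zeros so that $a=ef$. Index the first input by pairs, as $A_{ij}$ with $i\le e$ and $j\le f$, and write $T_{ijyz}$ for the coefficient of $A_{ij}B_y$ in $C_z$. All blocks have size $2^e$. The program computes two families of blocks:
$$P_{jy}=\sum_{k=1}^e A_{kj}\,(B_yX_k),\qquad Q_{kz}=\sum_{j=1}^f A_{kj}\Big(\sum_{i,y}T_{ijyz}\,B_yD_i\Big).$$

The expressions in parentheses are linear in $B$, so they are free. The first family is the product of an $f\times e$ grid of blocks by an $e\times b$ grid. The second is the product of an $e\times f$ grid by an $f\times c$ grid. Decompositions work on blocks, so the two families cost $R_K(\langle f,e,b\rangle)+R_K(\langle e,f,c\rangle)$ block multiplications, all of the form required in (3).

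The outputs now need only free steps. By (5),
$$\sum_{i,j,y}T_{ijyz}\,P_{jy}D_i+\sum_kQ_{kz}X_k
=\sum_{i,j,k,y}T_{ijyz}\,A_{kj}B_y\,(X_kD_i+D_iX_k)
=\sum_{i,j,y}T_{ijyz}\,A_{ij}B_y=C_z .$$

For format $n\times n\times n$, take $e=f=\lceil\sqrt n\rceil$. The cost is then at most $2R_K(\langle e,e,e^2\rangle)$. Over $\mathbb Z$, split this product into $e$ square products and apply Strassen's algorithm, which gives $O(e^{1+\log_27})=O(n^{1.904})$. Over a field, (4) gives $O(n^{25/16+\varepsilon})$. ∎

This program combines the blocks of $A$ with scalars only, and its matrix constants all act on the right. So it proves something about equation (1) itself. For every $n\times n\times n$ tensor, that equation has a solution with the same small $r$, provided the entries of $V$ and $W$ may be matrices and $T_{xyz}$ is read as $T_{xyz}I$.

## 5 Thin Tensors and Matrix Multiplication

### 5.1 Interpolation over the Integers

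For Theorem 2 we replace (5) by the product rule for derivatives, and multiply polynomials by interpolation. The integers do not have enough interpolation points, but integer matrices do.

Let $m+1$ be a prime, and let $\zeta$ be a primitive $(m+1)$-th root of unity. The ring $\mathcal O=\mathbb Z[\zeta]$ is a free $\mathbb Z$-module of rank $m$. Put $\theta_j=1+\zeta+\dots+\zeta^{j-1}$ for $0\le j\le m$, with $\theta_0=0$. For $j\ge1$, the element $\theta_j$ is a cyclotomic unit. Hence every difference $\theta_j-\theta_i=\zeta^i\theta_{j-i}$ with $i<j$ is a unit.

Let $d=am^2$, and let $h$ be a positive integer. Define two sets of exponent vectors in $\mathbb N^d$:
$$E=\{\alpha:\ |\alpha|\le hd,\ \text{all }\alpha_i<m\},\qquad E^+=\{\alpha:\ |\alpha|\le hd+1,\ \text{all }\alpha_i\le m\}.$$
Write $\mathcal O[E]$ and $\mathcal O[E^+]$ for the polynomials in $t_1,\dots,t_d$ with exponents in these sets. Each is closed under the derivatives $\partial_i$, and $t_i\,\mathcal O[E]\subseteq\mathcal O[E^+]$.

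**Lemma 1.** *Evaluation at the points $\theta_\alpha=(\theta_{\alpha_1},\dots,\theta_{\alpha_d})$, for $\alpha\in E^+$, is an isomorphism $\mathcal O[E^+]\to\mathcal O^{E^+}$. Given $a$ and $\varepsilon>0$, we can choose $h$ and $m$ so that $|E^+|\le(1+\varepsilon)|E|$.*

*Proof.* The set $E^+$ is closed under decreasing a coordinate. So the polynomials $N_\alpha=\prod_i\prod_{j<\alpha_i}(t_i-\theta_j)$, for $\alpha\in E^+$, form a basis of $\mathcal O[E^+]$. The value $N_\alpha(\theta_\beta)$ is zero unless $\beta\ge\alpha$ in every coordinate, and it is a unit when $\beta=\alpha$. The evaluation matrix is thus triangular with units on its diagonal.

Let $M=\binom{hd+d}{d}$ be the number of $\alpha$ with $|\alpha|\le hd$. Then
$$|E^+|\le\binom{hd+d+1}{d}\le\Big(1+\frac1h\Big)M .$$
For each $i$, the number of these $\alpha$ with $\alpha_i\ge m$ is $\binom{hd+d-m}{d}\le\big(\frac h{h+1}\big)^mM$. Therefore
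$$|E|\ge\Big(1-am^2\big(\tfrac h{h+1}\big)^m\Big)M .$$
Choose $h>1/\varepsilon$, and then take $m$ large. ∎

### 5.2 Proof of Theorem 2

Choose $h$ and $m$ by Lemma 1. By fact (c), we may use blocks of shape $m\times m$ for $A$, and of shape $m\times m|E|$ for $B$ and $C$. It is enough to verify (3) on integer inputs.

Identify each row of a block of $B$ or $C$ with an element of $\mathcal O[E]\cong\mathbb Z^{m|E|}$. The second input becomes a vector $g\in\mathcal O[E]^{bm}$. Let $s_1,\dots,s_d$ be the entries of the blocks of $A$. The required output is $Lg$, where $L$ is the $cm\times bm$ matrix whose $(z,y)$ block is $\sum_xT_{xyz}A_x$. Write $L=\sum_is_iL_i$ with fixed integer matrices $L_i$, and put
$$u=\sum_is_it_i,\qquad \mathcal D=\sum_iL_i\,\partial_i .$$
Since $\partial_iu=s_i$, the product rule gives
$$Lg=\mathcal D(ug)-u\,(\mathcal Dg).$$

The operator $\mathcal D$ is a fixed $\mathbb Z$-linear map, so it is free. It remains to multiply $u$ by $(b+c)m$ polynomials in $\mathcal O[E]$, namely the components of $g$ and of $\mathcal Dg$. Each product lies in $\mathcal O[E^+]$. By Lemma 1, it is recovered from its values at the points $\theta_\alpha$ by a fixed $\mathbb Z$-linear map.

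At one point $\theta_\alpha$, we must multiply $(b+c)m$ elements of $\mathcal O$, each $\mathbb Z$-linear in $B$, by the same element $u(\theta_\alpha)$. Multiplication by $u(\theta_\alpha)$ on $\mathcal O\cong\mathbb Z^m$ is an $m\times m$ matrix whose entries are integer linear forms in $A$. One block multiplication applies this matrix to $m|E|$ columns. The total number of block multiplications is therefore at most
$$|E^+|\left\lceil\frac{b+c}{|E|}\right\rceil\le(1+\varepsilon)(b+c)+|E^+| .$$
Take $\gamma=|E^+|$, which depends only on $a$ and $\varepsilon$. ∎

### 5.3 From Thin Tensors to Matrix Multiplication

The tensor $\langle p,p,N\rangle$ has format $p^2\times pN\times pN$, so Theorem 2 gives the upper bound of Theorem 3. The lower bound follows from the next lemma, because $R_{\mathbb Z}\ge R_{\mathbb F_2}$.

**Lemma 2.** *For $p\ge3$ and $N\ge1$, we have $R_{\mathbb F_2}(\langle p,p,N\rangle)\ge\frac{24}{11}(1-2^{-p})\,pN$.*

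*Proof.* Put $n=pN$, and let $L_A$ be the $n\times n$ matrix of the map $B\mapsto AB$. A decomposition with $r$ columns gives linear forms $u_\ell$, an $r\times n$ matrix $V$ and an $n\times r$ matrix $W$ such that
$$L_A=W\operatorname{diag}\big(u_1(A),\dots,u_r(A)\big)\,V .$$
Let $\mathbb F$ be a field of $2^p$ elements inside the $p\times p$ matrices over $\mathbb F_2$, containing the identity. For nonzero $g\in\mathbb F$, put
$$S(g)=\{\ell:u_\ell(g)=1\},\qquad G(g)=VL_{g^{-1}}W .$$

Write $S=S(g)$, and let $V_S$ and $W_S$ consist of the rows of $V$ and the columns of $W$ indexed by $S$. Then $W_SV_S=L_g$ is invertible. Hence the principal submatrix $V_SL_g^{-1}W_S$ of $G(g)$ is an idempotent of rank $n$. So the principal submatrix of $I+G(g)$ on $S(g)$ has rank $|S(g)|-n$.

Since $p\ge3$, there is a $\lambda\in\mathbb F$ with $1,\lambda,\lambda^2$ linearly independent over $\mathbb F_2$. Put
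$$g_1=g,\qquad g_2=g/\lambda,\qquad g_3=g/(1+\lambda).$$
Their inverses sum to zero, so the three matrices $I+G(g_i)$ sum to $I$. Restrict this equation to the rows and columns in $H(g)=S(g_1)\cap S(g_2)\cap S(g_3)$. Taking ranks gives $|H(g)|\le\sum_i(|S(g_i)|-n)$, that is,
$$3n\le|S(g_1)|+|S(g_2)|+|S(g_3)|-|H(g)| . \tag{6}$$

We sum (6) over all nonzero $g$. An index $\ell$ for which $u_\ell$ vanishes on $\mathbb F$ contributes nothing. Consider any other index $\ell$. The elements $1,1/\lambda,1/(1+\lambda)$ are linearly independent, as multiplying them by $\lambda(1+\lambda)$ shows. So every nontrivial combination of the three linear forms $g\mapsto u_\ell(g_i)$ equals $g\mapsto u_\ell(\beta g)$ for some $\beta\ne0$, and is nonzero. The three forms are thus independent.

It follows that $\ell$ lies in each $S(g_i)$ for $2^{p-1}$ values of $g$, and in $H(g)$ for $2^{p-3}$ values. It contributes $11\cdot2^{p-3}$ in total. Hence $3n(2^p-1)\le11\cdot2^{p-3}r$. ∎

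For $N\ge p$, the problem $\langle p,p,N\rangle$ is a restricted problem in the $N\times N$ version of Wang's table [5]: its conditions force $A$ to vanish outside a corner. So Theorem 3 also shows that values in such tables need not bound programs with matrix constants.

## 6 Small Grids

We now prove Theorem 4. By fact (a), and by extending scalars, we may work over an infinite field.

### 6.1 Six Spaces of Matrices

Suppose that $\langle k,k,k\rangle$ has a bilinear program with $r$ products of $m\times m$ blocks, and put $n=km$. Pair the output with a third matrix $C$, and replace each $W_\ell$ by its adjoint. This gives linear maps $U_\ell,V_\ell,W_\ell$ from $n\times n$ to $m\times m$ matrices with
$$\operatorname{tr}(ABC)=\sum_{\ell=1}^r\operatorname{tr}\big(U_\ell(A)V_\ell(B)W_\ell(C)\big). \tag{7}$$
Adding zero terms lets us increase $r$.

For $I\subseteq\{1,\dots,r\}$, let $\mathcal A_I$ be the common kernel of the $U_\ell$ with $\ell\in I$. Define $\mathcal B_I$ and $\mathcal C_I$ in the same way from $V_\ell$ and $W_\ell$. Each has dimension at least $(k^2-|I|)m^2$.

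Let $J$ be the complement of $I$. If $A\in\mathcal A_I$ and $B\in\mathcal B_J$, then every term of (7) vanishes for every $C$, so $AB=0$. By symmetry, all six products
$$\mathcal A_I\mathcal B_J,\quad\mathcal B_I\mathcal C_J,\quad\mathcal C_I\mathcal A_J,\quad\mathcal A_J\mathcal B_I,\quad\mathcal B_J\mathcal C_I,\quad\mathcal C_J\mathcal A_I$$
are zero.

For a space $\mathcal X$ of matrices, let $\operatorname{row}\mathcal X$ be the dimension of the span of all rows of its elements, and define $\operatorname{col}\mathcal X$ likewise. If $\mathcal X\mathcal Y=0$, then $\operatorname{row}\mathcal X+\operatorname{col}\mathcal Y\le n$. Each of our six spaces occurs once on the left and once on the right, so the sum of $\operatorname{row}\mathcal X+\operatorname{col}\mathcal X$ over them is at most $6n$. On the other hand,
$$\operatorname{row}\mathcal X+\operatorname{col}\mathcal X\ \ge\ 2\sqrt{\operatorname{row}\mathcal X\cdot\operatorname{col}\mathcal X}\ \ge\ 2\sqrt{\dim\mathcal X}. \tag{8}$$
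When $|I|,|J|\le k^2$, these inequalities combine to give
$$\sqrt{k^2-|I|}+\sqrt{k^2-|J|}\le k. \tag{9}$$

For $k=3$ and $r=13$, take $|I|=6$ and $|J|=7$. Then (9) reads $\sqrt3+\sqrt2\le3$, which is false. Hence $\mathrm{BR}(\langle3,3,3\rangle)\ge14$.

### 6.2 Six Products Are Not Enough

Now let $k=2$ and $r=6$. For every three-element set $I$, inequality (9) is an equality, so every estimate leading to it is an equality too. This has two consequences.

**(i)** The spaces $\mathcal A_I$, $\mathcal B_J$ and $\mathcal C_J$ have dimension exactly $m^2$. So the maps $(V_\ell)_{\ell\in J}$ and $(W_\ell)_{\ell\in J}$ are surjective onto triples of $m\times m$ matrices.

**(ii)** Equality in (8) gives $\operatorname{row}\mathcal A_I=\operatorname{col}\mathcal A_I=m$. So $\mathcal A_I$ consists of all the matrices $PXQ$ with $X$ of size $m\times m$, for some fixed $P$ and $Q$ of rank $m$.

Fix $A\in\mathcal A_I$, and view both sides of (7) as bilinear forms in $B$ and $C$. The left side has rank $2m\operatorname{rank}A$. On the right side, only the terms in $J$ remain. By (i), its rank is that of the direct sum of these three terms, which is $m\sum_{\ell\in J}\operatorname{rank}U_\ell(A)$. Therefore
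$$\sum_{\ell\in J}\operatorname{rank}U_\ell(A)=2\operatorname{rank}A\qquad\text{for all }A\in\mathcal A_I. \tag{10}$$

We claim that exactly one of the three maps $U_\ell$ with $\ell\in J$ vanishes on $\mathcal A_I$. At most one does, because (ii) provides an $A$ of rank $m$, and each term on the left of (10) is at most $m$.

Suppose that none does. Matrices of rank one span $\mathcal A_I$, so each of the three maps $(x,y)\mapsto U_\ell(Pxy^{\mathsf T}Q)$ is a nonzero polynomial map. The field is infinite, so all three are nonzero at a common point. At that point the left side of (10) is at least 3 and the right side is 2, a contradiction. This proves the claim.

Call a four-element set $H$ *full* if $\dim\mathcal A_H=m^2$. For a three-element set $I$ and $\ell\notin I$, the set $I\cup\{\ell\}$ is full exactly when $U_\ell$ vanishes on $\mathcal A_I$. By the claim, every three-element set lies in exactly one full set.

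Ten three-element sets contain the index 1, and each full set containing 1 accounts for exactly three of them. Since 3 does not divide 10, no program with six products exists. Strassen's algorithm gives the upper bound of 7, which completes the proof of Theorem 4. ∎

## 7 Sources and Contributions

### 7.1 The Literature Used

The program model is that of Rudich and Rousseau [8], following Hopcroft and Kerr [2]. Transposition is a linear map on blocks, so Rosowski's algorithms [10] are programs with matrix constants on each fixed block size, although they are not bilinear.

In tensor language, the block $\langle m,m,m\rangle$ is a catalyst. Chen et al. [14] showed that catalysts can make restrictions between tensors possible, and matrix multiplication serves as a catalyst in the asymptotic arguments of [11,12]. Applebaum and Arkis [15] found an analogous gain from very long secrets in secret sharing.

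Strassen showed that every $n\times n\times n$ tensor has *asymptotic* rank at most $n^{2\omega/3}$, where $\omega$ is the exponent of matrix multiplication [16]. Alman and Li refined this bound [17], and it is at most $n^{3/2}$ now that $\omega\le9/4$ [11,12]. It concerns high tensor powers, and Theorem 1 does not improve it. Theorem 1 concerns a single copy of the tensor, with products of the same shape as the input blocks.

The matrices in (5) are those of Jordan and Wigner [18], and (5) is also the standard homotopy for the Koszul complex. The count $b+c$ in Theorem 2 parallels the fact that square matrices have a commuting extension of twice their size, as recalled by Koiran [19]. The points $\theta_j$ form an exceptional sequence in the sense of Lenstra [20]. Lemma 2 sharpens the coding inequality $|S(g)|\ge n$ of Brockett and Dobkin [21]. Section 6 starts from the substitution method, in the form used by Alder and Strassen [22].

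### 7.2 What Is New

To our knowledge, the reduction of an arbitrary tensor to two matrix multiplications on blocks is new, as are the resulting gaps between rank and block rank. So is the extension of the lower bound of 7 to arbitrary linear maps on blocks. That bound cannot follow from the exponent of matrix multiplication, since $2^{\omega}\le2^{9/4}<5$.

## 8 Results

Table 1 compares the two kinds of constants.

| problem | ring | rank | block rank |
|---|---|---|---|
| worst $n\times n\times n$ tensor | $\mathbb Z$ | $\ge n^2/3$ | $O(n^{1.904})$ |
| worst $n\times n\times n$ tensor | any fixed field | $\ge n^2/3$ | $O(n^{25/16+\varepsilon})$ |
| worst $a\times n\times n$ tensor, $a$ fixed | $\mathbb Z$ | $\ge(a/2-o(1))n$ | $\le(2+o(1))n$ |
| $\langle4,4,N\rangle$ | $\mathbb Z$ | $\ge90N/11$ | $\le(8+o(1))N$ |
| $\langle2,2,2\rangle$ | $\mathbb Z$ or any field | 7 | 7 |
| $\langle3,3,3\rangle$ | $\mathbb Z$ | 23 [4,9] | $[14,23]$ |

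**Table 1.** *Rank* is the cost of programs on blocks with scalar constants. *Block rank* is the cost of bilinear programs with matrix constants. Both count only multiplications of two computed blocks.

The block sizes are large. Theorem 1 uses size $2^{\lceil\sqrt n\rceil}$ for format $n\times n\times n$. The size in Theorem 2 depends only on $a$ and $\varepsilon$, but is far beyond practical use.

## 9 Conclusion

We proved that rank stops being a lower bound for programs on blocks once their constants may be integer matrices. It fails by a polynomial factor for general bilinear maps, and by a constant factor for long matrix products over $\mathbb Z$. For $2\times2$ grids and bilinear programs, it remains exact.

We have not determined the block rank of $3\times3$ matrix multiplication. The bounds of 22 and 23 in [8,9] are statements about scalar constants, and Theorem 3 shows that such statements do not automatically extend. Whether integer matrix constants allow 21 multiplications, and so a $3\times3$ recursion that beats Strassen's, remains open.
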